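# ABC under Noise: Limits on Resolving Planted Bicliques

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Attributed Bipartite Co-clustering (ABC) maximizes the excess bipartite modularity density (EBMD), an objective designed to keep apart the bicliques of a ring. We ask how many stray edges EBMD withstands, and whether another objective withstands more. We plant complete bicliques of arbitrary sizes and shapes, each holding a sufficiently small share of the edges. An adversary may then raise each degree by a fraction $\alpha\le 1$ on one side and $\beta\le\alpha$ on the other. We prove three results.

1. If $\alpha+\beta+\beta^2<1$, the planted bicliques are the unique optimum of EBMD, with a margin linear in the error.
2. If $\alpha+\beta+\beta^2>1$, EBMD can fail, except possibly when $0.408<\beta<0.415$.
3. Consider any additive objective that scores a co-cluster by its two sizes, edge count and two degree sums, with a bounded score per edge. No such objective keeps a uniform margin when $\alpha+\beta+\beta^2>1+1/42$. At infinitely many points of the curve $\alpha+\beta+\beta^2=1$, our lower bound for this class matches EBMD exactly.

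For $\alpha=\beta$, the threshold of EBMD is $\sqrt2-1\approx0.4142$, and no objective in the class keeps a uniform margin above $5/12\approx0.4167$.

## 1 INTRODUCTION

A co-clustering objective should recognize co-clusters that are plainly present. Modularity does not always do so, because it merges small cliques in a large network [5]. Kim et al. [9] therefore based the ABC problem on EBMD, a bipartite version of the excess modularity density [4]. Their evidence is a ring of equal bicliques joined by single edges. On this ring they compare two solutions: the bicliques themselves, and the bicliques merged in pairs.

This leaves two questions. The first is how far the guarantee extends. Bicliques may differ greatly in size and shape, every node may have many stray edges, and the intended solution must beat every other solution.

The second is whether a different objective would do better. Earlier analyses suggest that it would. When the density is raised to a growing power, two cliques stay apart until they are almost completely joined [8]. We show that merging is not the only obstacle. A large biclique can be *dissolved* among small neighbors so that every resulting co-cluster is again complete. No density weight detects this. By repeating the construction across scales, we also hide it from the sizes and the degree sums.

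Let $\beta\le\alpha\le1$ be the noise levels of the two sides, and let $\eta=1-\alpha-\beta-\beta^2$. Our contributions are as follows.

1. **A global guarantee.** Suppose $\eta>0$ and no planted biclique holds more than an $\eta/200$ share of the edges. Then the planted solution is the unique optimum of EBMD, and every near-optimal solution is close to it. No lower bound on the sizes is needed (Theorem 1).
2. **Sharpness.** If $\eta<0$ and $\beta\notin(1/\sqrt6,\sqrt2-1]$, EBMD can fail. For $\beta\le1/\sqrt6$, every density-weighted modularity can fail beyond the same curve (Theorem 2).
3. **A lower bound for count-based objectives.** No bounded additive objective built from the five counts that EBMD uses keeps a uniform margin when $\eta<-1/42$. The bound meets the curve $\eta=0$ at $\beta=1/\sqrt N$ for every integer $N\ge6$ (Theorem 3 and Corollary 1).

## 2 PROBLEM DEFINITION

Let $G=(U,V,E)$ be a bipartite network. Write $m=|E|$ and $p=m/(|U||V|)$, and let $d(S)$ be the sum of the degrees in $S$.

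**Definition 1.** *(EBMD and ABC [9]).* A *co-cluster* is a pair $c=(S,T)$ of nonempty sets $S\subseteq U$ and $T\subseteq V$. It has $l_c$ internal edges and density $\rho_c=l_c/(|S||T|)$, and it is *complete* if $\rho_c=1$. A *solution* $\mathcal C$ is a set of node-disjoint co-clusters, which need not cover all nodes. Its EBMD is $X(\mathcal C)=\sum_{c\in\mathcal C}X(c)$, where
$$X(c)=(\rho_c-p)\frac{l_c}{m}-(\rho_c-p)^2\frac{d(S)d(T)}{m^2}.$$
The attributes define a similarity graph on each side. A solution is *feasible* if each side of each co-cluster induces a connected similarity graph of minimum degree at least $\mu$. ABC maximizes $X$ over feasible solutions.

We fix any $\mu\ge0$. Our positive result holds for all attributes. In our constructions, all nodes on the same side are similar and every side of a co-cluster has more than $\mu$ nodes, so the solutions we exhibit are feasible.

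**Definition 2.** *(Noisy biclique network).* Let $\mathcal P=\{(A_i,B_i)\}_i$ be complete co-clusters that partition $U\cup V$. Their edges are *planted*, and all other edges are *noise*. The pair $(G,\mathcal P)$ is *$(\alpha,\beta)$-noisy* if, for every $i$,

- each node of $A_i$ has at most $\alpha|B_i|$ noise edges, and
- each node of $B_i$ has at most $\beta|A_i|$ noise edges.

Write $e_i=|A_i||B_i|$ and $e=\sum_ie_i$. The *share* of the network is $\max_ie_i/m$.

Our results concern $0\le\beta\le\alpha\le1$; the case $\alpha<\beta$ follows by exchanging the sides. Noise level $\alpha$ corresponds to the mixing parameter $\alpha/(1+\alpha)$ of the LFR benchmark [11], but here an adversary places the edges.

**Definition 3.** *(Error).* For $c=(S,T)$ let $y^*(c)=\max_i|S\cap A_i||T\cap B_i|$. The error of a solution is
$$\operatorname{err}(\mathcal C)=1-\frac1e\sum_{c\in\mathcal C}y^*(c).$$

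Each co-cluster is credited with edges of only one planted biclique, so both merging and splitting cause error. If the error is zero, the credited edge sets are node-disjoint and cover all planted edges. Since bicliques are connected, this forces $\mathcal C=\mathcal P$.

**Problem definition 1.** *(Noise tolerance).* An objective $Q$ *tolerates* $(\alpha,\beta)$ if there is $s>0$ with the following property. For every $\varepsilon>0$ there is $\delta>0$ such that
$$\operatorname{err}(\mathcal C)\ge\varepsilon\ \Longrightarrow\ Q(\mathcal C)\le Q(\mathcal P)-\delta$$
whenever $(G,\mathcal P)$ is $(\alpha,\beta)$-noisy with share at most $s$, and $\mathcal P$ and $\mathcal C$ are feasible. We ask which pairs $(\alpha,\beta)$ can be tolerated.

We call $\delta$ a *uniform margin*. The requirement is a form of approximation stability [2]. It matters because these objectives are maximized only approximately in practice.

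## 3 NOISE TOLERANCE OF EBMD

**Theorem 1.** *Let $\eta=1-\alpha-\beta-\beta^2>0$, and let $(G,\mathcal P)$ be $(\alpha,\beta)$-noisy with share $s\le\eta/200$. Then every solution $\mathcal C$ satisfies*
$$X(\mathcal P)-X(\mathcal C)\ge\frac{\eta}{12}\operatorname{err}(\mathcal C).$$
*In particular, EBMD tolerates $(\alpha,\beta)$. If $\mathcal P$ is feasible, it is the unique optimum of ABC.*

**Example 1.** The ring of $n$ bipartite $k$-cliques in [9] is $(1/k,1/k)$-noisy. For $k\ge3$ and $n\ge900$, Theorem 1 shows that its cliques beat every other solution. The same holds for unequal bicliques whose sides have at least three nodes, provided the share is at most $1/900$. We have not optimized the constant 200.

**Our idea.** We use weak duality for set packing. We distribute the value of each planted biclique among its nodes as prices, and show that no co-cluster is worth more than the price of its nodes.

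### 3.1 The density term

Choose $t>0$ such that $a=\alpha+t$ and $b=\beta+t$ satisfy $a+b+b^2=1$. Let $\kappa=1/(1+b)$. Since $b\le a$, we have $(1+b)^2\le2$. Also $\eta=t(2+\beta+b)\le2t/\kappa$. Hence
$$t\ge\kappa t\ge\eta/4. \tag{1}$$
Direct calculation gives
$$1-a=b(1+b),\quad 1-\kappa=\kappa b,\quad \kappa-b=\kappa a,\quad \kappa-a=\kappa b^2(2+b), \tag{2}$$
and $a\ge b$ gives $a(2+b)\ge a+b+b^2=1$.

Fix a co-cluster $c=(S,T)$ with $l$ edges and density $\rho$. Table 1 lists the quantities attached to it.

**Table 1: Notations for a co-cluster $(S,T)$**

| Notation | Description |
|---|---|
| $y_i=\lvert S\cap A_i\rvert\lvert T\cap B_i\rvert$ | edges of biclique $i$ inside $c$ |
| $y_i^U=\lvert S\cap A_i\rvert\lvert B_i\rvert$ | edges of biclique $i$ with an end in $S$ |
| $y_i^V=\lvert A_i\rvert\lvert T\cap B_i\rvert$ | edges of biclique $i$ with an end in $T$ |
| $P_i=ay_i^U+(1-a)y_i^V$ | price paid to biclique $i$ |
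| $y,\ y^U,\ y^V,\ P$ | sums of the above over $i$ |
| $z=l-y$ | noise edges inside $c$ |
| $\bar l=\lvert S\rvert\lvert T\rvert-l$ | missing edges inside $c$ |
| $\Delta=P-\rho l$ | slack of $c$ |

We have $y_i\le\min(y_i^U,y_i^V)$ and $z\le\min(\alpha y^U,\beta y^V)$. We also use the identity $\rho l=l-\rho\bar l$.

**Lemma 1.** *Every co-cluster satisfies one of the following.*

*(i) $\Delta\ge\frac\eta4P$.*

*(ii) $\rho>\kappa$, and for some $j$ we have $\Delta\ge\frac\eta4R$, where $R=(y^U-y_j)+(y^V-y_j)$.*

*Proof.* Let $r_i=|S\cap A_i|/|S|+|T\cap B_i|/|T|$, so that $\sum_ir_i=2$.

**Case 1: $\rho\le\kappa$.** We have $P\ge y+(1-a)(y^V-y)$ and $\beta\le1-a$. Therefore
$$l\le y+\beta y^V=(1+\beta)y+\beta(y^V-y)\le(1+\beta)P.$$
Thus $\rho l\le\kappa(1+\beta)P=(1-\kappa t)P$, and (1) gives (i).

**Case 2: $\rho>\kappa$ and all $r_i\le1$.** By the AM–GM inequality, $y\le|S||T|\sum_ir_i^2/4\le|S||T|/2$. Hence $\bar l\ge y-z$. Using (2),
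$$\begin{aligned}\rho l\le l-\kappa\bar l&\le(1-\kappa)y+(1+\kappa)z\\&=\kappa by+\kappa az+(1+b)z\\&\le\kappa(b+a\alpha)\,y^U+(1+b)\beta\,y^V.\end{aligned}$$
Since $(a-b)(1-a)\ge0$, we have $\kappa(b+a^2)\le a$. So the coefficient of $y^U$ is at most $a(1-\kappa t)$. The coefficient of $y^V$ equals $(1-a)(1-t/b)$, which is at most $(1-a)(1-\kappa t)$. Again (i) follows.

**Case 3: $\rho>\kappa$ and $r_j>1$ for some $j$.** Then $y_j>0$. Put
$$\sigma=\frac{|S\setminus A_j|}{|S\cap A_j|},\qquad\tau=\frac{|T\setminus B_j|}{|T\cap B_j|}.$$
The condition $r_j>1$ says that $\sigma\tau<1$.

Let $z'$ count the edges between $S\setminus A_j$ and $T\cap B_j$. Let $z''$ count those between $S\cap A_j$ and $T\setminus B_j$. All of these edges are noise. Counting them at each of their two ends gives
$$z'\le\alpha(y^U-y^U_j),\qquad z'-by_j\le\beta(y_j^V-y_j),$$
$$z''\le\beta(y^V-y^V_j),\qquad z''-ay_j\le\alpha(y_j^U-y_j).$$
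For multipliers $\lambda\in[0,\kappa]$ and $\nu\in[0,\kappa-b]$, define
$$Z=z'+(1+b)z''+\lambda(z'-by_j)+\nu(z''-ay_j).$$
Since $\lambda,\nu\le1$, the four bounds yield
$$Z\le\alpha(y^U-y_j)+(1+b)\beta(y^V-y_j)\le P-y_j-tR.$$
By (1), it suffices to find multipliers with $\rho l\le y_j+Z$.

We have $l\le y_j+z'+z''+\sigma\tau y_j$ and $\bar l\ge(\sigma y_j-z')+(\tau y_j-z'')$, where both brackets are nonnegative. Since $\lambda\le\rho$ and $b+\nu\le\rho$,
$$\rho l=l-\rho\bar l\le y_j+z'+z''+\sigma\tau y_j-\lambda(\sigma y_j-z')-(b+\nu)(\tau y_j-z'').$$
The right side equals $y_j+Z+Fy_j$, where
$$F=(\sigma-b)(\tau-\lambda)-\nu(\tau-a).$$
We make $F\le0$ as follows.

- If $\sigma\le b$, take $\lambda=\nu=0$.
- If $\tau\le\kappa$, take $\lambda=\tau$ and $\nu=0$.
- If $b<\sigma\le\kappa$, take $\lambda=\kappa$ and $\nu=\sigma-b$. Then $F=(\sigma-b)(a-\kappa)\le0$ by (2).
- If $\sigma,\tau>\kappa$, take $\lambda=\kappa$ and $\nu=\kappa-b$. Then $F=(\sigma-\kappa)(\tau-\kappa)-(\kappa-b)(\kappa-a)$, and by (2),
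$$(\sigma-\kappa)(\tau-\kappa)\le(\sqrt{\sigma\tau}-\kappa)^2\le\kappa^2b^2\le\kappa^2b^2a(2+b)=(\kappa-b)(\kappa-a).$$

This proves (ii). □

### 3.2 The null-model terms

The remaining terms of EBMD are small in total, but they may exceed the value of a small biclique. We therefore compare them with the slack of each co-cluster.

Since $m\le(1+\beta)e\le\sqrt2\,e$ and $|U||V|\ge(\sum_i\sqrt{e_i})^2\ge e^2/(sm)$, we have $p\le2s$. Define
$$w_i=\frac{(1-p)^2d(A_i)d(B_i)}{m\,e_i}\le(1+\alpha)(1+\beta)s\le3s.$$
Then $mX(\mathcal P)=\sum_i(1-p-w_i)e_i$.

**Lemma 2.** *Under the hypotheses of Theorem 1, every co-cluster satisfies*
$$mX(c)\le\sum_i(1-p-w_i)P_i-\frac\eta8\bigl(P-y^*(c)\bigr).$$

*Proof.* Let $H=(\rho-p)^2d(S)d(T)/m$. Then $mX(c)=\rho l-pl-H$, so
$$mX(c)-\sum_i(1-p-w_i)P_i=-\Delta+D,\qquad D=p(P-l)+\sum_iw_iP_i-H.$$
Both alternatives of Lemma 1 give $\Delta\ge\frac\eta4(P-y^*(c))$; for (ii), note that $P-y^*(c)\le P-y_j\le R$. It remains to prove $D\le\Delta/2$.

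Under (i), $D\le5sP\le20s\Delta/\eta\le\Delta/2$.

Under (ii), we use $l\ge y_j$, $P_j\ge y_j$ and $P-y_j\le R$ to get
$$D\le5sR+w_jy_j-H.$$
Define the following three numbers in $[0,1]$:
$$q_0=\frac{\rho-p}{1-p},\qquad q_1=\frac{d(S\cap A_j)}{d(A_j)},\qquad q_2=\frac{d(T\cap B_j)}{d(B_j)}.$$
Then $H\ge w_je_jq_0^2q_1q_2\ge w_jy_jq_0^2q_1q_2$. Hence
$$D\le5sR+3s\,y_j\bigl[2(1-q_0)+(1-q_1)+(1-q_2)\bigr]. \tag{3}$$

Every noise edge has an end outside $A_j\cup B_j$, so $l-P\le z\le R$. It follows that
$$y_j(1-\rho)\le l-\rho l=(l-P)+\Delta\le R+\Delta.$$
Since $1-p\ge2/3$, this gives $2y_j(1-q_0)\le3(R+\Delta)$.

The degrees in $A_j$ lie between $|B_j|$ and $2|B_j|$. Hence $1-q_1\le2|A_j\setminus S|/|A_j|$, and so $y_j(1-q_1)\le2(y_j^V-y_j)$. Likewise $y_j(1-q_2)\le2(y_j^U-y_j)$. These two terms sum to at most $2R$.

Substituting in (3) gives $D\le20sR+9s\Delta\le89s\Delta/\eta\le\Delta/2$. □

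*Proof of Theorem 1.* The co-clusters of $\mathcal C$ are disjoint, so $\sum_cP_i(c)\le e_i$ for each $i$. Sum Lemma 2 over $\mathcal C$ and use $1-p-w_i\ge\eta/8$:
$$m\bigl(X(\mathcal P)-X(\mathcal C)\bigr)\ge\frac\eta8\Bigl(e-\sum_cP(c)\Bigr)+\frac\eta8\sum_c\bigl(P(c)-y^*(c)\bigr)=\frac{\eta e}8\operatorname{err}(\mathcal C).$$
Finally, $e/m\ge1/\sqrt2>2/3$. □

**Remark 1.** Some bound on the share is necessary even without noise, as was observed for unipartite networks in [4, 8]. Take $K_{k,k}$ together with $3k$ disjoint edges, and let $k\to\infty$. Then $X(\mathcal P)\to15/256$. The single co-cluster formed by $K_{k,k}$ and $k$ further nodes of $U$ has a value tending to $63/256$.

## 4 LIMITS OF DENSITY WEIGHTING

In this section, we show that the curve in Theorem 1 is sharp outside a short arc, and that changing the density weight does not help.

**Definition 4.** *(Density-weighted modularity).* This is an objective of the form
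$$Q(\mathcal C)=\sum_{c=(S,T)\in\mathcal C}\Bigl[g(\rho_c,p)\frac{l_c}m-h(\rho_c,p)\frac{d(S)d(T)}{m^2}\Bigr],$$
where, for all sufficiently small $p$, $g(1,p)$ is at least a positive constant and $|h(1,p)|$ is at most a constant.

The class contains Barber's modularity [3] and EBMD. It also contains the bipartite form $g=h=\rho^\chi$ of the generalized modularity density [8], for every exponent $\chi$.

The *shape* of a co-cluster $(S,T)$ is $(|S|,|T|)$.

**Definition 5.** *(Dissolution gadget).* Let $\alpha,\beta>0$ be rational. Let $\xi_1,\dots,\xi_n\in[0,\beta^2]$ and $\zeta_1,\dots,\zeta_n\in[0,\alpha^2]$ be rational, with $\sum_k\xi_k=\sum_k\zeta_k=1$. Choose $x,x'$ so that all sizes below are integers.

- Plant a *hub* $(A,B)$ of shape $(x,x')$, and $n$ *satellites* $(A_k,B_k)$ of shape $(\beta x,\alpha x')$.
- Partition $A$ into sets $A^k$ of size $\xi_kx$, and $B$ into sets $B^k$ of size $\zeta_kx'$.
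- Add all edges of $A^k\times B_k$ and $A_k\times B^k$ as noise.

The *rivals* are the $n$ co-clusters $(A_k\cup A^k,\ B_k\cup B^k)$.

The ratio of noise degree to planted degree is $\alpha$ on $A$ and $\beta$ on $B$. It is $\zeta_k/\alpha\le\alpha$ on $A_k$ and $\xi_k/\beta\le\beta$ on $B_k$. Thus the gadget is $(\alpha,\beta)$-noisy. Every rival is complete. The number of edges inside the rivals, minus the number of planted edges, is
$$xx'\Bigl(\alpha+\beta+\sum_k\xi_k\zeta_k-1\Bigr). \tag{4}$$

**Example 2.** Let $\alpha=\beta=5/12$. Take a $12\times12$ hub and six $5\times5$ satellites, and assign two hub nodes from each side to each satellite. There are $144+6\cdot25=294$ planted edges. The six $7\times7$ rivals also contain $294$ edges.

**Theorem 2.** *Suppose that either*

*(a) $Q$ is a density-weighted modularity and $\alpha+\beta+\min(\beta^2,1/6)>1$, or*

*(b) $Q$ is EBMD and $\beta>\sqrt2-1$.*

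*Then there are $(\alpha,\beta)$-noisy networks of arbitrarily small share in which $\mathcal P$ is feasible and another feasible solution has larger $Q$. In particular, this holds for EBMD whenever $\alpha+\beta+\beta^2>1$ and $\beta\notin(1/\sqrt6,\sqrt2-1]$.*

*Proof.* By decreasing $\alpha$ and $\beta$ slightly, we may assume that they are rational. In each part we take $r$ disjoint copies of a fixed network whose planted sides have more than $\mu$ nodes. The share and $p$ are then $O(1/r)$. So is $\sum_cd(S)d(T)/m^2$, for any solution whose co-clusters each lie in one copy.

(a) Let $\theta=\min(\beta^2,1/6)>0$ and $q=\lfloor1/\theta\rfloor\ge6$. Since $\alpha\ge\beta$ and $\alpha+\beta>5/6$, we have $\alpha^2>25/144>1/q$. Use the gadget with $n=q+1$ and
$$(\xi_k,\zeta_k)=(\theta,1/q)\quad(k\le q),\qquad(\xi_{q+1},\zeta_{q+1})=(1-q\theta,\,0).$$
Then $\sum_k\xi_k\zeta_k=\theta$, so (4) is positive. Both $\mathcal P$ and the set of rivals consist of co-clusters of density one. The rivals therefore gain at least a positive constant in the first term of $Q$, and lose $O(1/r)$ in the second.

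(b) This is the bipartite form of the two-clique example of [8]. Plant two bicliques of shape $(L,L)$. Add $\beta L$-regular bipartite graphs between $A_1$ and $B_2$ and between $A_2$ and $B_1$. The merged co-cluster has $\rho l=(1+\beta)^2L^2>2L^2$, while the two planted bicliques have total $\rho l$ equal to $2L^2$. Since $X=\sum_c\rho_cl_c/m-O(1/r)$, merging wins for large $r$. □

## 5 LIMITS OF COUNT-BASED OBJECTIVES

In Example 2, an objective could still prefer the planted solution because of its sizes or degree sums. We now remove this possibility, up to a vanishing margin.

**Definition 6.** *(Count-based objective).* The *profile* of $c=(S,T)$ is $(|S|,|T|,l_c,d(S),d(T))$. An objective is *count-based* if
$$Q(\mathcal C)=\sum_{c\in\mathcal C}f_G(\text{profile of }c),$$
and there is a constant $K$ such that $|f_G|\le K(d(S)+d(T))/m$ on complete co-clusters. Otherwise $f_G$ is arbitrary, and it may depend on the whole network $G$.

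Barber's modularity and EBMD are count-based with $K=1$. So are the objectives with $g=h=\rho^\chi$, and the bipartite form $\sum_c(l_c-\gamma|S||T|)/m$ of the constant Potts model [13], for $\gamma\in[0,1]$. Because $f_G$ may depend on $G$, the parameters $\chi$ and $\gamma$ may be tuned separately for each input.

**Theorem 3.** *Let $N\ge6$ be an integer, and suppose that $\beta>1/\sqrt N$ and $\alpha+\beta+1/N>1$. For all $s,\delta>0$, there is an $(\alpha,\beta)$-noisy network $(G,\mathcal P)$ of share at most $s$ and a solution $\mathcal R$ such that:*

- *$\mathcal P$ and $\mathcal R$ are feasible, and $\operatorname{err}(\mathcal R)>1/N$;*
- *$|Q(\mathcal P)-Q(\mathcal R)|\le K\delta$ for every count-based objective $Q$ with constant $K$.*

*Hence no count-based objective tolerates $(\alpha,\beta)$.*

*Proof.* Since $N\ge6$, we have $2/\sqrt N+1/N<1$. We may therefore decrease $\alpha$ and $\beta$ to rational values with
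$$\alpha,\beta>1/\sqrt N,\qquad\alpha+\beta+1/N=1.$$
Put $\hat\alpha=\alpha+1/N<1$ and $\hat\beta=\beta+1/N<1$. Then
$$N\hat\alpha\hat\beta=1+N\alpha\beta. \tag{5}$$

**Step 1: making the shape determine the profile.** Take the gadget with $n=N$ and $\xi_k=\zeta_k=1/N$. Its rivals have shape $(\hat\beta x,\hat\alpha x')$. For each satellite $(A_k,B_k)$, plant two further bicliques, called *anchors*.

- The first has shape $(x,(\alpha^2-1/N)x')$. Join its $V$ side completely to $A_k$.
- The second has shape $((\beta^2-1/N)x,x')$. Join its $U$ side completely to $B_k$.

The $V$ nodes of the first anchor have noise ratio $\beta$, and the $U$ nodes of the second have noise ratio $\alpha$. The other anchor nodes have no noise. A node of $A_k$ now has $\alpha^2x'$ noise edges, and a node of $B_k$ has $\beta^2x$. So the network is still $(\alpha,\beta)$-noisy, and every hub or satellite node meets its noise bound exactly.

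Consequently, each hub or satellite $(S,T)$ with $l$ edges satisfies
$$l=|S||T|,\qquad d(S)=(1+\alpha)l,\qquad d(T)=(1+\beta)l. \tag{6}$$
On either side of a rival, the planted degrees sum to $(\alpha\beta+1/N)xx'$. By (5) this equals $\hat\alpha\hat\beta xx'$, the number of edges of the rival. Thus rivals also satisfy (6). Hubs, satellites and rivals of equal shape therefore have equal profiles.

**Step 2: matching the shapes.** Fix an integer $J\ge16/\delta$, and define
$$\pi(i,j)=\bigl(\beta^i\hat\beta^jL,\ \alpha^i\hat\alpha^jL\bigr),\qquad M(i,j)=M_0(\alpha\beta)^{-i}(\hat\alpha\hat\beta)^{-j}.$$
Let $G$ be the disjoint union, over $0\le i,j\le J$, of $M(i,j)$ anchored gadgets with hub shape $\pi(i,j)$. Choose $L$ and $M_0\ge1/s$ so that all sizes and multiplicities are integers and all planted sides have more than $\mu$ nodes.

The hubs of each type $(i,j)$ contain $M_0L^2$ edges in total. No planted biclique has more than $L^2$ edges, so the share is at most $s$. Let $\mathcal R$ consist of all rivals and all anchors.

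In a gadget of type $(i,j)$, label the hub $(i,j)$, the satellites $(i+1,j)$ and the rivals $(i,j+1)$. A co-cluster with label $(i,j)$ then has shape $\pi(i,j)$. For $1\le i,j\le J$, the number of members of $\mathcal P$ with this label is
$$M(i,j)+N\,M(i-1,j)=M(i,j)(1+N\alpha\beta).$$
The number of members of $\mathcal R$ with this label is
$$N\,M(i,j-1)=M(i,j)\,N\hat\alpha\hat\beta.$$
These numbers are equal by (5). By Step 1, their contributions to $Q(\mathcal P)$ and $Q(\mathcal R)$ cancel exactly. The anchors cancel as well.

**Step 3: bounding the remainder.** Put $W=M_0L^2(1+N\alpha\beta)$. In each of the two solutions, the labeled co-clusters contain $(J+1)^2W\le m$ edges, and those that cancel contain $J^2W$. The remaining ones thus contain at most $2m/(J+1)$ edges. By (6), $d(S)+d(T)\le4l$ for each of them. Hence
$$|Q(\mathcal P)-Q(\mathcal R)|\le2\cdot4K\cdot\frac2{J+1}\le K\delta.$$

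**Step 4: the error.** A rival contains $\alpha\beta xx'$ edges of its satellite and only $xx'/N^2$ edges of the hub. So the planted edges that $\mathcal R$ is not credited with are exactly the hub edges. An anchored gadget has $xx'$ hub edges, and it has $xx'(1+N\alpha\beta+N\alpha^2+N\beta^2-2)$ planted edges in all. Since $\alpha+\beta<1$,
$$\operatorname{err}(\mathcal R)=\frac1{N(\alpha^2+\alpha\beta+\beta^2)-1}>\frac1N.\qquad\square$$

**Example 3.** For $N=6$ and $\alpha=\beta=5/12$, the construction gives error $8/17$. Thus a solution with 47% error scores arbitrarily close to the planted one under every count-based objective.

**Corollary 1.** *Let $0\le\beta\le\alpha\le1$.*

1. *For an integer $N\ge6$, let $\beta_N=1/\sqrt N$ and $\alpha_N=1-\beta_N-\beta_N^2$. If $\alpha<\alpha_N$ and $\beta<\beta_N$, then EBMD tolerates $(\alpha,\beta)$. If $\alpha>\alpha_N$ and $\beta>\beta_N$, then no count-based objective does.*
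2. *If $\alpha+\beta+\beta^2>1+1/42$, no count-based objective tolerates $(\alpha,\beta)$.*
3. *EBMD tolerates $(\alpha,\alpha)$ for $\alpha<\sqrt2-1$, and does not for $\alpha>\sqrt2-1$. No count-based objective tolerates $(\alpha,\alpha)$ for $\alpha>5/12$.*

*Proof.* Parts 1 and 3 follow directly from Theorems 1–3. For part 2, note that $\beta>0$. We choose $N$ as follows.

- If $\beta^2\le1/6$, take $N\ge7$ with $1/N<\beta^2\le1/(N-1)$. Then $\beta^2-1/N\le1/42$.
- If $1/\sqrt6<\beta\le5/12$, take $N=6$. Then $\beta^2-1/N\le1/144$.
- If $\beta>5/12$, take $N=6$. Then $\alpha+\beta>5/6$.

In each case $\beta>1/\sqrt N$ and $\alpha+\beta+1/N>1$, so Theorem 3 applies. □

**Remark 2.** The planted solution remains identifiable beyond these bounds. If $\beta<1/2$ and $\alpha<1$, a standard common-neighbor test finds it. Less than a third of the edges at any $v\in V$ are noise. Hence $v$ and $v'$ lie in the same $B_i$ exactly when they have more than $(d(v)+d(v'))/3$ common neighbors. Each $u\in U$ then has most of its neighbors in its own biclique. So for $5/12<\alpha=\beta<1/2$, the obstacle lies in the objectives and not in the data.

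## 6 RELATED WORK

The resolution limit was identified by Fortunato and Barthélemy [5]. Chen, Singh and Bassler [4] introduced excess modularity density and tested it on two and three cliques. Kim et al. [9] and Li et al. [12] compare selected solutions on rings of bicliques.

The closest work is that of Guo, Singh and Bassler [8]. They compute when two cliques are merged under the weight $\rho^\chi$. For equal cliques in a large network, their formula gives the threshold $2^{\chi/(\chi+1)}-1$. The value $\sqrt2-1$ as a *merging* threshold, and the example behind Theorem 2(b), therefore come from their analysis. Ghosh and Bassler [6] extend this benchmark to two bicliques. These analyses compare merging with not merging. Theorem 1 compares the planted solution with all solutions. Theorem 2(a) shows that the worst-case noise threshold never exceeds $5/12$ for $\alpha=\beta$, although the merging threshold tends to 1 with $\chi$.

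Traag, Van Dooren and Nesterov [13] study a different notion of freedom from the resolution limit, namely that optimality is preserved under restriction to subsets of communities. Ames and Vavasis [1] recover a single planted biclique by convex relaxation, under adversarial noise that is bounded per node and in total. Good, de Montjoye and Clauset [7] show that modularity has many dissimilar near-optimal solutions. Theorem 3 gives one pair of dissimilar solutions that nearly tie under a whole class of objectives. Unlike axiomatic impossibility theorems for clustering [10], it yields a noise threshold, which EBMD attains at the points in Corollary 1.

## 7 CONCLUSION

We showed that EBMD resolves complete planted bicliques of sufficiently small share whenever $\alpha+\beta+\beta^2<1$. No count-based objective keeps a uniform margin when this quantity exceeds $1+1/42$, and EBMD is exactly optimal in that class at infinitely many points.

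Two gaps remain: the exact boundary for EBMD when $1/\sqrt6<\beta\le\sqrt2-1$, and the best count-based boundary away from the points $\beta=1/\sqrt N$. Theorem 3 does not exclude recovery by a vanishing margin. It also does not cover objectives with unbounded score per edge, such as normalized cut, or objectives that use edge counts between pairs of co-clusters.
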